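# The Matrix–Vector Cost of Re-solving Symmetric Linear Systems under Gaussian Drift, and Preconditioners that Nearly Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a symmetric, possibly indefinite, system $(A+E)x=b$ of order $n$. The matrix $A$ is arbitrary and known, while $E$ is an unknown symmetric Gaussian (GOE) matrix with entry variance $s$. We work in exact arithmetic and count only products with $A+E$. Take a Gaussian $b$, a fixed success probability and an inverse polynomial tolerance below a small multiple of $n^{-1/2}$. We prove that the optimal number of products is, up to powers of $\log n$, the typical value of
$$1+s\|(A+E)^{-1}\|_F^2 .$$
The lower bound holds for each $A$ and all adaptive randomized algorithms. The upper bound uses complex shifted preconditioners assembled from the products themselves. We then consider $N$ systems along a Gaussian random walk of at most unit duration, started at an unknown, Gaussian-smoothed matrix of polynomially bounded norm. A multilevel absolute value preconditioner solves all of them with $n+N$ products, up to logarithmic factors.

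**Keywords:** Preconditioners, indefinite linear systems, sequences of linear systems, matrix–vector complexity, free convolution.

## 1 Introduction

This paper asks how much work can be saved, in solving a symmetric linear system, by knowing a nearby matrix. The question comes from Fasano and Roma [10]. They build a positive definite preconditioner from the absolute value of a small matrix generated by a Krylov method, and reuse it on the next Newton system. Their bound on the preconditioned condition number is never below the original condition number, and their evidence of a benefit on the next system is numerical. We answer the question, up to logarithms, when the change in the matrix is Gaussian and the cost is the number of products with the new matrix.

Reuse of information is common in Newton-type methods and in many other settings [14, 18]. The usual analyses study a given method through the size of the perturbation, or through expansions in it [8, 12, 16]. Lower bounds for all algorithms are known in the worst case over matrices of given condition number [6, 15], and for particular random ensembles [4]. The closest result is [7, Theorem 4.1]. It shows that order $n$ products are needed for a nonsymmetric Gaussian matrix plus a known matrix of smaller norm. We know of no earlier matching bounds for an arbitrary known matrix, which may be much larger than the perturbation.

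Our first result gives such bounds. Let $H=A+E$, with $A$ known and $E$ a GOE matrix of entry variance $s$. A scalar equation in the eigenvalues of $A$ defines a number $K$. Order $K$ products are necessary to bring the relative residual of a Gaussian right-hand side below $c/\sqrt n$, and $K$ times logarithmic factors suffice. Moreover, $K$ agrees with $1+s\|H^{-1}\|_F^2$ up to logarithms, with any fixed probability. No assumption is made on the inertia or the conditioning of $A$.

For example, let the eigenvalues of $A$ be equally spaced in $[-1,1]$, and let $s=\delta^2/n$ with $\delta\le1$. About $n\delta$ eigenvalues of $A$ are then smaller in modulus than $\|E\|$, yet $K$ is only of order $1+n\delta^2$.

Our second result needs no known matrix. Along a Gaussian random walk with a smoothed starting point, we maintain a positive definite preconditioner that clusters the spectrum at $\pm1$, apart from a controlled number of outliers. After a setup of order $n$ products, the average cost per system is again $1+n\delta^2$, up to logarithms.

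Several ingredients come from earlier work. Gaussian conditioning on adaptive products is used in [3, 17]. The conditional mean of the matrix is the Powell symmetric Broyden update, see [13]. Our shift is the subordination function of free probability [2], and plays the role of the Onsager correction in [3]; complex shifts are also a standard preconditioning device [9]. The rule that updates the shift is a discrete analogue, indexed by products, of the random characteristics of [20]. Absolute value preconditioners appear in [10, 11], and updates on several time scales are familiar from inverse maintenance [5].

Section 2 defines the preconditioners and states the first result, which is proved in Section 3. Section 4 treats sequences of systems, and Section 5 contains conclusions.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The transpose $Y^T$ involves no conjugation, and $Y^*$ is the adjoint. A scalar added to a matrix stands for a multiple of the identity. A $\mathrm{GOE}(s)$ matrix is symmetric, with independent entries $N(0,s)$ above the diagonal and $N(0,2s)$ on it. Throughout, $n\ge2$ and $p\in(0,1/2]$ is a fixed failure probability. The positive constants $c,C$ depend only on $p$ and may change from line to line. Constants in $O(\cdot)$ and $\asymp$ are absolute.

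## 2 The class of preconditioners

Consider the system
$$Hx=b,\qquad H=A+E. \tag{2.1}$$

**Assumption 2.1** *The symmetric matrix $A\in\mathbb R^{n\times n}$ and the number $s>0$ are known, and $E$ is $\mathrm{GOE}(s)$. An algorithm receives $b$ and accesses $H$ through products $Hv$, $v\in\mathbb R^n$. It may be adaptive and randomized. Arithmetic is exact, and only these products are counted.*

Let $\nu$ be $n$ times the free convolution of the eigenvalue distribution of $A$ with the semicircle law of variance $ns$. We use the following facts from [2]. The measure $\nu$ has no atoms. For $\operatorname{Im}z>0$, the first equation below has a unique solution $\omega(z)$ in the upper half-plane, which is analytic in $z$ and satisfies the second:
$$\omega=z+s\operatorname{tr}(A-\omega)^{-1},\qquad \operatorname{tr}(A-\omega(z))^{-1}=\int\frac{d\nu(\lambda)}{\lambda-z}. \tag{2.2}$$
Define $K=K(A,s)$ as the positive solution of
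$$K=1+s\int\frac{d\nu(\lambda)}{\lambda^2+s/K}. \tag{2.3}$$
It exists and is unique, since the right side divided by $K$ decreases strictly from $\infty$ to $0$.

We may orthonormalize the vectors that an algorithm multiplies by $H$, and we call them $v_1,v_2,\dots$. Set
$$P_t=I-\sum_{j\le t}v_jv_j^T,\qquad H_t=H-P_tEP_t .$$
Then $H_0=A$, and $H_t$ is determined by $A$ and the first $t$ products. Given parameters $\tau\ge0$ and $\mu_0\in\mathbb C$, our preconditioners are
$$R_t=(H_t-i\tau-\mu_tP_t)^{-1},\qquad \mu_{t+1}=\mu_t-s\,v_{t+1}^TR_tv_{t+1}. \tag{2.4}$$
Thus the unexplored block of $E$ is replaced by a complex multiple of the identity. One choice of the parameters gives our algorithm, and another gives the lower bound.

**Theorem 2.1** *Let Assumption 2.1 hold and let $K=K(A,s)$.*

*a) Let $b$ be standard Gaussian and independent of $E$. Any algorithm that makes at most $cK-1$ products returns, with probability at least $1-p$, a vector $\hat x$ with*
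$$\|b-H\hat x\|\ge c\,n^{-1/2}\|b\|.$$

*b) For each $\varepsilon\in(0,1)$ there is an algorithm that makes at most*
$$CK\log^3 n\,\log(n/\varepsilon)$$
*products and, for any $b$, returns $\hat x$ with $\|b-H\hat x\|\le\varepsilon\|b\|$ with probability at least $1-p$. Here $b$ may depend on $E$.*

*c) With probability at least $1-p$,*
$$cK/\log n\ \le\ 1+s\|H^{-1}\|_F^2\ \le\ CK\log^7n .$$

**Proof:** See Section 3. □

**Remark 2.1** Put $\omega=\omega(i\sqrt{s/K})$. Imaginary parts in (2.2) give $(\operatorname{Im}\omega)^2=sK$ and
$$K=1+\sum_{j=1}^n\frac{sK}{|\lambda_j(A)-\omega|^2}.$$
If the spectrum of $A$ is symmetric about zero, $\omega$ is purely imaginary by uniqueness. With $s=\delta^2/n$ we obtain the following cases.

1. If $A=0$, then $K=n+1$.
2. If the eigenvalues of $A$ are equally spaced in $[-1,1]$ and $\delta\le1$, then $K\asymp1+n\sqrt{sK}$. Hence $K\asymp1+n\delta^2$.
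3. If $A=(2+g)\delta I$ with $0<g\le1$, then (2.3) gives $K\asymp(g+(nK)^{-1/2})^{-1/2}$. Hence $K\asymp\min\{g^{-1/2},n^{1/3}\}$, where the first term is the usual conjugate gradient rate.

## 3 On the number of products needed for one system

Dividing $A$ and $E$ by $\sqrt s$ leaves $K$ unchanged, so we take $s=1$. Since $p$ is arbitrary, it suffices to obtain failure probabilities $O(p)$. We use three standard facts.

**(F1)** If $b$ is standard Gaussian and independent of a complex matrix $Y$, then $p^2\|Y\|_F^2\le\|Yb\|^2\le\|Y\|_F^2/p$, except with probability $O(p)$. This follows from Markov's inequality and the small ball bound for nonnegative Gaussian quadratic forms.

**(F2)** We have $\|H^{-1}\|\le n^{3/2}/p$, except with probability $p$. Indeed, $\operatorname{tr}E/n$ is independent of the traceless part of $E$ and has density at most $\sqrt n/2$. A union bound over the eigenvalues gives the claim.

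**(F3)** Let $\mathcal F_t$ be generated by the first $t$ products, the random choices of the algorithm and a right-hand side independent of $E$. Given $\mathcal F_t$, the matrix $P_tEP_t$ is $\mathrm{GOE}(1)$ on the range of $P_t$. This follows by induction from orthogonal invariance, see [17].

The first lemma supplies the parameters of (2.4).

**Lemma 3.1** *For each $L\ge1$ there is a unique $\tau>0$ such that $\omega=\omega(i\tau)$ and $\eta=\operatorname{Im}\omega$ satisfy $\tau\eta=L$. We have $\tau\ge K^{-1/2}$ and*
$$\max\{K,L\}\le\eta^2\le\min\{LK,\,L+n\},\qquad \|(A-\omega)^{-1}\|_F^2=1-\tau/\eta. \tag{3.1}$$
*In addition, $K(A+\xi,1)\le9K$ for real $\xi$ with $|\xi|\le K^{-1/2}$.*

**Proof:** Imaginary parts in (2.2) give the identity in (3.1), and also
$$\eta/\tau=1+\int(\lambda^2+\tau^2)^{-1}d\nu(\lambda).$$
So $\eta/\tau$ decreases with $\tau$, while $\tau\eta$ increases strictly from $0$ to $\infty$. For $L=1$, comparison with (2.3) gives $\eta^2=\eta/\tau=\tau^{-2}=K$.

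Since $|\operatorname{tr}(A-\omega)^{-2}|<1$, the derivative $\omega'=(1-\operatorname{tr}(A-\omega)^{-2})^{-1}$ has positive real part. Therefore $\eta$ increases with $\tau$, and $K\le\eta^2=L\eta/\tau\le LK$. Also $\eta^2=L+\eta^2\|(A-\omega)^{-1}\|_F^2$ lies in $[L,L+n]$.

For the last claim take $\tau=K^{-1/2}$. We have $\lambda^2+\tau^2\le3((\lambda+\xi)^2+\tau^2)$, so the value of $\eta$ for $A+\xi$ at this $\tau$ is at most $3\sqrt K$. If $K'=K(A+\xi,1)$ exceeds $K$, then $\sqrt{K'}$ is the value of the same increasing function at a smaller argument. Hence $K'\le9K$. □

We now follow (2.4) along an arbitrary adaptive sequence of products. For a real $\mathcal F_0$-measurable vector $b$, set
$$X_t=P_tR_tP_t,\qquad y_t=P_tR_tb,\qquad \zeta_t=\mu_t-\operatorname{tr}X_t,$$
$$\eta_t=\tau+\operatorname{Im}\mu_t,\qquad \beta_t=1-\|X_t\|_F^2 .$$
Write $\eta=\eta_0$, $\theta=1/\eta$ and $T=\lfloor p^4\eta^2\rfloor$. We require
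$$\eta\ge4,\qquad |\zeta_0|\le\theta. \tag{3.2}$$

As long as $\eta_t>0$, the inverse in (2.4) exists almost surely. Indeed, a null vector $u$ satisfies $\tau\|(I-P_t)u\|^2+\eta_t\|P_tu\|^2=0$. This forces $u=0$ if $\tau>0$, and $Hu=0$ if $\tau=0$. The resolvent identity gives
$$\operatorname{Im}(u^*R_tu)=\tau\|(I-P_t)R_tu\|^2+\eta_t\|P_tR_tu\|^2. \tag{3.3}$$
Thus $\|X_t\|\le1/\eta_t$ and $|\mu_{t+1}-\mu_t|\le1/\eta_t$. Since $T\le\eta^2/4$, induction gives
$$|\mu_t-\mu_0|\le\eta/2,\qquad \eta/2\le\eta_t\le3\eta/2,\qquad \|X_t\|\le2\theta\qquad(t\le T).$$
Summing (3.3) over an orthonormal basis of the range of $P_t$, we get
$$\beta_t\ge(\tau+\operatorname{Im}\zeta_t)/\eta_t,\qquad\text{with equality if }\tau=0. \tag{3.4}$$

In the next lemma, $\mathcal O(\alpha)$ denotes a random variable whose $L^k$ norms given $\mathcal F_t$ are at most $C_k\alpha$ for every $k$, with absolute constants $C_k$. We write $\mathcal M(\alpha)$ if it also has conditional mean zero. By Hölder's inequality, $\mathcal O(\alpha)\mathcal O(\alpha')=\mathcal O(\alpha\alpha')$.

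**Lemma 3.2** *Assume (3.2), $t<T$ and $|\zeta_t|\le2\theta$. There is an event $\mathcal G_t$, the same for all $b$, with $\mathbb P(\mathcal G_t^c\mid\mathcal F_t)=O(\theta^4)$, on which*
$$\zeta_{t+1}=\zeta_t+\mathcal M(\theta^2)+\mathcal O(\theta^3), \tag{3.5}$$
$$\|y_{t+1}\|^2=\|y_t\|^2\big(1+\mathcal M(\theta)+\mathcal O(\theta^2)\big)-\beta_t|v_{t+1}^Ty_t|^2, \tag{3.6}$$
$$b^TR_{t+1}b=b^TR_tb+\|y_t\|^2\big(\mathcal M(1)+\mathcal O(\theta)\big). \tag{3.7}$$

**Proof:** Drop the index $t$, and write $v=v_{t+1}$ and $P'=P_{t+1}$. By (3.4), $\|X\|_F^2\le2$. We have
$$H_{t+1}-H_t=vh^T+hv^T,\qquad h=P'Ev+\tfrac12(v^TEv)v.$$
By (F3), $h$ is conditionally $N(0,P-\frac12vv^T)$. Hence, for $\mathcal F_t$-measurable $u$ and $Z=PZP$,
$$u^Th=\mathcal M(\|u\|),\qquad h^TZh=\operatorname{tr}Z-\tfrac12v^TZv+\mathcal M(\|Z\|_F). \tag{3.8}$$
Define
$$w=Xv,\quad q=Xh,\quad r=v^Tw,\quad a=h^Tw,\quad f=\mu-h^Tq,\quad d=(1+a)^2+rf .$$
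Then $|r|,\|w\|\le2\theta$, $a=\mathcal M(\theta)$ and $f=\zeta+r/2+\mathcal M(1)$. It follows that $d=1+\mathcal M(\theta)+\mathcal O(\theta^2)$.

Let $\mathcal G_t=\{|d-1|\le1/2\}$, which has the stated probability by Markov's inequality. We work on this event and set remainder terms to zero outside it. There, $1/d=1+\mathcal M(\theta)+\mathcal O(\theta^2)$.

*Adding the new product.* Let
$$\tilde R=(H_{t+1}-i\tau-\mu P')^{-1}=(R^{-1}+vh^T+hv^T+\mu vv^T)^{-1}.$$
The Woodbury formula gives
$$\tilde R=R-d^{-1}R\big[(1+a)(vh^T+hv^T)-r\,hh^T+f\,vv^T\big]R. \tag{3.9}$$
In particular $v^T\tilde Rv=r/d$. For $Y=P'\tilde RP'$ we obtain
$$\operatorname{tr}Y=\operatorname{tr}X-d^{-1}\big[r+2(1+a)w^Tq-r\,q^Tq+f\,w^Tw\big].$$
By (3.8), $w^Tq=\mathcal M(\theta^2)$ and $q^Tq=\operatorname{tr}X^2+O(\theta^2)+\mathcal M(\theta)$. Therefore
$$\operatorname{tr}Y=\operatorname{tr}X-r+r\operatorname{tr}X^2+\mathcal M(\theta^2)+\mathcal O(\theta^3). \tag{3.10}$$

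*Moving the shift.* Since $R_{t+1}^{-1}=\tilde R^{-1}+rP'$,
$$R_{t+1}=\tilde R-r\tilde RP'R_{t+1},\qquad P'R_{t+1}=(I+rY)^{-1}P'\tilde R. \tag{3.11}$$
Identity (3.3) for $\tilde R$ gives $\|Y\|\le2\theta$. Also, $Y-X$ has rank at most four. Hence $\|Y\|_F=O(1)$ and $\operatorname{tr}Y^2=\operatorname{tr}X^2+O(\theta^2)$, so
$$\operatorname{tr}X_{t+1}=\operatorname{tr}\big((I+rY)^{-1}Y\big)=\operatorname{tr}Y-r\operatorname{tr}X^2+O(\theta^3).$$
On inserting (3.10), the terms $r\operatorname{tr}X^2$ cancel. As $\mu_{t+1}=\mu-r$, this proves (3.5).

*The right-hand side.* If $y=0$, then (3.6) and (3.7) follow at once from (3.9) and (3.11). Otherwise scale $b$ so that $\|y\|=1$, and put $y_v=v^Ty$ and $y_h=h^Ty=\mathcal M(1)$. By (3.9), $P\tilde Rb=y+\alpha_1w+\alpha_2q$, where
$$\alpha_1=-\frac{(1+a)y_h+fy_v}{d}=\mathcal M(1)+\mathcal O(\theta),$$
$$\alpha_2=\frac{ry_h-(1+a)y_v}{d}=-y_v+\mathcal M(\theta)+\mathcal O(\theta^2).$$
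The quantities $\|P'y\|^2=1-|y_v|^2$, $y^*P'w=O(\theta)$ and $\|P'w\|^2=O(\theta^2)$ are $\mathcal F_t$-measurable. By (3.8),
$$y^*P'q=\mathcal M(\theta),\qquad w^*P'q=\mathcal M(\theta^2),\qquad \|P'q\|^2=\|X\|_F^2+O(\theta^2)+\mathcal M(\theta).$$
Expanding the square,
$$\|P'\tilde Rb\|^2=1-|y_v|^2+|y_v|^2\|X\|_F^2+\mathcal M(\theta)+\mathcal O(\theta^2).$$
Since $\|rY\|\le4\theta^2$, (3.11) gives (3.6). Finally, by (3.9) and (3.11),
$$b^T(R_{t+1}-R)b=-d^{-1}\big[2(1+a)y_vy_h-ry_h^2+fy_v^2\big]-r(P'\tilde Rb)^Ty_{t+1},$$
which is $\mathcal M(1)+\mathcal O(\theta)$. □

Let $\chi_t$ be the indicator that $|\zeta_j|\le2\theta$ for all $j\le t$ and that $\mathcal G_j$ occurs for all $j<t$.

**Lemma 3.3** *Under (3.2), we have $\mathbb P(\chi_T=0)=O(p)$. For $t<T$,*
$$\mathbb E\big[\chi_{t+1}\|y_{t+1}\|^2\mid\mathcal F_t\big]\le\chi_t\Big((1+O(\theta^2))\|y_t\|^2-\beta_t|v_{t+1}^Ty_t|^2\Big). \tag{3.12}$$

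**Proof:** Multiply the increments in (3.5) by $\chi_t$ and sum. By Doob's inequality, the martingale part ever exceeds $\theta/2$ in modulus with probability $O(T\theta^2)$. By Markov's inequality, the same holds for the sum of the moduli of the remainders. Some $\mathcal G_t$ fails while $\chi_t=1$ with probability $O(T\theta^4)$. As $T\theta^2\le p^4$, the first claim follows.

For (3.12), use $\chi_{t+1}\le\chi_t\mathbf 1_{\mathcal G_t}$ and (3.6). By the Cauchy–Schwarz inequality, dropping $\mathbf 1_{\mathcal G_t}$ changes the mean of the right side of (3.6) by $O(\theta^2)\|y_t\|^2$. □

The rate at which products can reduce $\|y_t\|$ is thus governed by $\beta_t$. For $\tau=0$ this rate is small, whatever products are chosen.

**Proof of Theorem 2.1 a):** Take $c\le p^4$. The claim is then vacuous unless $K\ge16$. Let $\omega$ be given by Lemma 3.1 with $L=1$, and use (2.4) with $\tau=0$ and $\mu_0=\omega$. Then $\eta^2=K$, $\zeta_0=i\theta$ and $\|R_0\|_F^2=1-1/K$, so (3.2) holds.

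Append a product with the output $\hat x$, and pad to exactly $T\le n$ orthonormal products. Since $P_T\hat x=0$, we have $R_TH\hat x=\hat x$. Hence
$$y_T=P_TR_T(b-H\hat x). \tag{3.13}$$

By (3.4), $|\beta_t|\le4\theta^2$ while $\chi_t=1$. So, on the event $\chi_T=1$, (3.6) gives
$$\|y_T\|^2=\|y_0\|^2\prod_{t<T}(1+Z_t),\qquad Z_t=\chi_t\big(\mathcal M(\theta)+\mathcal O(\theta^2)\big).$$
Here $\mathbb E|\sum Z_t|=O(p^2)$ and $\mathbb E\sum Z_t^2=O(p^4)$. Except with probability $O(p)$, both $|\sum Z_t|\le1/4$ and $\sum Z_t^2\le1/16$. Then $\log(1+Z_t)\ge Z_t-Z_t^2$ yields $\|y_T\|^2\ge\|y_0\|^2/2$.

Next apply (3.12), along the same products, to each coordinate vector in place of $b$. Summing gives $\mathbb E[\chi_T\|P_TR_T\|_F^2]=O(1)$. By (3.13), Markov's inequality and (F1), except with probability $O(p)$,
$$\|b-H\hat x\|\ge\frac{\|y_T\|}{\|P_TR_T\|_F}\ge c\|R_0b\|\ge c\,n^{-1/2}\|b\|.\qquad\square$$

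A slightly positive $\tau$ makes $\beta_t$ dominate the error terms in (3.12). From now on, $L=C_0\log n$ with $C_0=C_0(p)$ sufficiently large, and $\tau,\omega,\eta$ are given by Lemma 3.1. Put
$$z=i\tau,\qquad \mu_0=\omega-z,\qquad G=(H-z)^{-1}.$$
Then $\zeta_0=0$ and (3.2) holds.

The *shifted solver* takes as $v_{t+1}$ the longer of $\operatorname{Re}y_t$ and $\operatorname{Im}y_t$, normalized. It returns $R_Tb$, after $T\le LK$ products. If $y_t=0$ at an earlier step, it stops and all quantities are kept constant thereafter.

**Proposition 3.4** *Let $b$ be standard Gaussian and independent of $E$. Except with probability $O(p)$, the shifted solver satisfies*
$$\|(H-z)R_Tb-b\|\le1/(2n), \tag{3.14}$$
*and*
$$c\,\eta/\tau\le1+\|G\|_F^2\le C\eta/\tau. \tag{3.15}$$
*When (3.15) holds, the number $\ell$ of eigenvalues of $H$ in $[-\tau,\tau]$ is at most $CL$.*

**Proof:** We have $|v_{t+1}^Ty_t|^2\ge\|y_t\|^2/2$. While $\chi_t=1$, (3.4) gives $\beta_t\ge\frac23(L-2)\theta^2$. For large $C_0$, (3.12) becomes
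$$\mathbb E\big[\chi_{t+1}\|y_{t+1}\|^2\mid\mathcal F_t\big]\le(1-L\theta^2/4)\,\chi_t\|y_t\|^2. \tag{3.16}$$
Since $T\ge p^4\eta^2/2$ and $\mathbb E\|y_0\|^2\le1$, we get $\mathbb E[\chi_T\|y_T\|^2]\le\exp(-p^4L/8)$. The residual equals
$$(H-z)R_Tb-b=(P_TE+\mu_T)y_T .$$
Moreover $\mathbb E\|E\|_F^2=n(n+1)$, $|\mu_T|\le\sqrt n+\eta/2$ and $\eta^2\le L+n$. Markov's inequality now gives (3.14) for large $C_0$.

By (3.16) and the maximal inequality for nonnegative supermartingales, $\chi_t\|y_t\|^2\le\|y_0\|^2/p$ for all $t$, except with probability $p$. Sum the increments in (3.7) over the steps at which this bound holds and $\chi_t=1$. Given $b$, the sum has mean modulus
$$O\big((\sqrt T+T\theta)\|y_0\|^2/p\big)=O(p\,\eta\|y_0\|^2).$$
By (3.3), $\operatorname{Im}b^TR_0b=\eta\|y_0\|^2$. So, except with probability $O(p)$,
$$\tfrac12\eta\|y_0\|^2\le\operatorname{Im}b^TR_Tb\le\tfrac32\eta\|y_0\|^2 .$$

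Next, $\operatorname{Im}b^TGb=\tau\|Gb\|^2$, and $\tau=L/\eta\ge n^{-1/2}$. By (3.14),
$$|b^TR_Tb-b^TGb|\le\|Gb\|/(2n)\le\tfrac14\tau(1+\|Gb\|^2).$$
Together these give $1+\|Gb\|^2\asymp1+(\eta/\tau)\|R_0b\|^2$. Now (3.15) follows from (F1), because $1+(\eta/\tau)\|R_0\|_F^2=\eta/\tau$. Finally, $\ell\le2\tau^2\|G\|_F^2\le CL$. □

**Proof of Theorem 2.1 b):** Let $\pi(H)$ be the probability, given $H$, that (3.14) fails. Except with probability $O(p)$,
$$\pi(H)\le10^{-2},\qquad \ell\le C\log n,\qquad \|H^{-1}\|\le n^{3/2}/p .$$
Fix such an $H$.

*Arbitrary right-hand sides.* Given a real unit vector $u$, draw a fresh standard Gaussian $g$. Run the shifted solver separately on $g+u$ and on $g$, and subtract the outputs. The density of $g+u$ relative to that of $g$ has second moment $\exp(1)$. By the Cauchy–Schwarz inequality, the first run fails with probability below $0.17$.

Thus, with probability above $0.8$, the difference $x$ satisfies $\|(H-z)x-u\|\le1/n$. We check this with two products and repeat on failure. Treating real and imaginary parts separately, we can reduce the residual of any system with matrix $H-z$ by the factor $\sqrt2/n\le n^{-1/2}$. The expected cost is at most $CK\log n$.

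*Removing the shift.* Let $\|b\|=1$ and $U=-zG$. This matrix is normal, with eigenvalues $w_j=z/(z-\lambda_j(H))$ in the closed unit disc. We have $|w_j|\le2^{-1/2}$ when $|\lambda_j(H)|>\tau$. Consider the polynomial
$$\phi(w)=w^m\prod_{|\lambda_j(H)|\le\tau}\frac{w-w_j}{1-w_j}=\sum_{k=0}^{D}\phi_kw^k,\qquad D=m+\ell .$$
Since $\tau\le\sqrt L$,
$$\Phi:=\sum_k|\phi_k|\le(2\sqrt2\,\tau\|H^{-1}\|)^\ell\le\exp(C\log^2n),\qquad \|\phi(U)\|\le2^{-m/2}\Phi .$$

Starting from $u_0=b$, compute for $k<D$ vectors $x_k$ with
$$(H-z)x_k=u_k+\rho_k,\qquad \|\rho_k\|\le\varepsilon',\qquad u_{k+1}=-zx_k .$$
Then $\|u_k-U^kb\|\le k\varepsilon'$ and $Hx_k=u_k-u_{k+1}+\rho_k$. Put $\psi_k=\sum_{j>k}\phi_j$. As $\phi(1)=1$,
$$\Big\|b-H\sum_k\psi_kx_k\Big\|=\Big\|\sum_k\phi_ku_k-\sum_k\psi_k\rho_k\Big\|\le\Phi\,(2^{-m/2}+2D\varepsilon').$$
This is at most $1/n$ for suitable $D\le C\log^2n$ and $\log(1/\varepsilon')\le C\log^2n$.

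The algorithm does not need $\phi$. It computes $C\log^2n$ vectors $x_k$ and their products with $H$, minimizes the residual over their complex span, and takes the real part. Each $x_k$ takes at most $C\log n$ residual reductions, so the expected cost is at most $CK\log^4n$.

Repeating on the residual $\lceil\log(1/\varepsilon)/\log n\rceil$ times gives tolerance $\varepsilon$. We abort if the total cost exceeds $1/p$ times its expected bound, which adds at most $p$ to the failure probability. □

It remains to exclude eigenvalues of $H$ that are much closer to zero than $K^{-1/2}$. The algorithm itself provides the argument: with few products, it cannot detect a small shift of the matrix on the subspace it explores.

**Proof of Theorem 2.1 c):** By (3.1), $K/L\le\eta/\tau\le K$. The lower bound follows from (3.15), since $\|H^{-1}\|_F\ge\|G\|_F$.

For the upper bound, let $b$ be an independent standard Gaussian vector and let $|\xi|\le K^{-1/2}$. Apply item b) to $(H+\xi)x=b$, with known matrix $A+\xi$ and tolerance $n^{-3}$. Append a product with the output $\hat x$. By Lemma 3.1, the number of products is at most an integer $T_*$ independent of $\xi$, with $K\le T_*\le CK\log^4n$. Pad to $\min\{T_*,n\}$ orthonormal products, and let $\Pi$ be the projector onto their span. Define
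$$E'=E+\xi\Pi,\qquad H'=A+E'.$$

We compare the laws of $E'$ and $E$, with $b$ and the random choices fixed. Consider the modified algorithm that subtracts $\xi v_t$ from each answer before using it. On the perturbation $E'$, it selects the same vectors as the original algorithm on $E$, because $E'v_t=Ev_t+\xi v_t$.

Along this run, $v_t^TE'v_t$ is conditionally $N(\xi,2)$. The vectors $P_tE'v_t$ and the final unexplored block have the same conditional laws as for a GOE input. These data determine $E'$. By the chain rule, the relative entropy of $E'$ with respect to $\mathrm{GOE}(1)$ is at most $T_*\xi^2/4$.

Now take $\xi$ independent and uniform on $[-\xi_0,\xi_0]$, with $\xi_0=p/\sqrt{T_*}\le\tau/2$. By Pinsker's inequality, $(H',b)$ and $(H,b)$ are within total variation distance $p$. Since $H'\hat x=(H+\xi)\hat x$, item b) and (F2) give, except with probability $O(p)$,
$$\|H'^{-1}b-(H+\xi)^{-1}b\|\le\big(\|H'^{-1}\|+\|(H+\xi)^{-1}\|\big)n^{-3}\|b\|\le C .$$

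Except with probability $p$, each of the $\ell$ eigenvalues $\lambda$ of $H$ in $[-\tau,\tau]$ satisfies $|\lambda+\xi|\ge p\xi_0/\ell$. The others satisfy $(\lambda+\xi)^2\ge(\lambda^2+\tau^2)/8$. With Proposition 3.4, this gives
$$\|(H+\xi)^{-1}\|_F^2\le\ell^3/(p\xi_0)^2+8\|G\|_F^2\le CK\log^7n .$$
By (F1), $\|H'^{-1}b\|^2\le CK\log^7n$, except with probability $O(p)$. The total variation bound transfers this to $\|H^{-1}b\|^2$, and (F1) transfers it to $\|H^{-1}\|_F^2$. □

## 4 Sequences of slowly changing systems

In Theorem 2.1 the previous matrix is given for free. We now charge for all information about the matrices.

**Assumption 4.1** *Let $A_0=A_*+E_0$ and $A_k=A_{k-1}+E_k$ for $1\le k\le N$. Here $A_*$ is an unknown deterministic symmetric matrix, $E_0$ is $\mathrm{GOE}(1/n)$, and $E_1,\dots,E_N$ are $\mathrm{GOE}(\delta^2/n)$ with $0<\delta\le1$, all independent. At time $k$ only products with $A_k$ are available, and only products are counted, in exact arithmetic. The algorithm knows $\delta$ and a number $\Lambda\ge\log_2(nN(2+\|A_*\|))$.*

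**Theorem 4.1** *Under Assumption 4.1, an online algorithm constructs positive definite matrices $M_k$ such that the following hold with probability at least $1-p$.*

*a) For every $k$, the eigenvalues of $M_kA_k$ lie in $[-2,2]$. All but $C(n\delta^2\Lambda^5+\Lambda)$ of them are within $1/(8\Lambda)$ of $\pm1$.*

*b) For any right-hand sides $b_k$ and any $\varepsilon\in(0,1)$, building the $M_k$ and solving all systems $A_kx=b_k$ to relative residual $\varepsilon$ by preconditioned MINRES takes at most*
$$C\Big(n+N\big(n\delta^2\Lambda^6+\Lambda^2+\log(1/\varepsilon)\big)\Big)$$
*products.*

The algorithm keeps a hierarchy of approximate congruences. A *state* of level $j$ consists of a nonsingular matrix $W=(W_1\mid W_2)$ and a conformally partitioned diagonal matrix $B=\operatorname{diag}(\Omega,\Theta)$. The entries of $\Omega$ are $\pm1$, $\|\Theta\|\le1$, and $W_2$ has $r_j$ columns. The *error* of the state at time $k$ is $\|W^TA_kW-B\|$.

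A state of level $0$ is built with $n$ products. We read $A_k=Q\operatorname{diag}(\lambda_i)Q^T$ and set
$$W=Q\operatorname{diag}\big(\max\{|\lambda_i|,1\}^{-1/2}\big),\qquad B=W^TA_kW.$$
The columns with $|\lambda_i|<1$ form $W_2$.

To *refine* a state of level $j$ at time $k$, we compute $A_kW_2$ with $r_j$ products. We form
$$F=W_1^TA_kW_2,\qquad S=W_2^TA_kW_2-F^T\Omega F=V\operatorname{diag}(\sigma_i)V^T,$$
with $V$ orthogonal, and put $\Sigma=V\operatorname{diag}(\max\{|\sigma_i|,1/2\}^{-1/2})$. The new state, of level $j+1$, is
$$W^+=WZ,\qquad Z=\begin{pmatrix}I&-\Omega F\\0&I\end{pmatrix}\begin{pmatrix}I&0\\0&\Sigma\end{pmatrix},\qquad B^+=\operatorname{diag}(\Omega,\Sigma^TS\Sigma).$$
The columns with $|\sigma_i|<1/2$ are ordered last and form $W_2^+$. This is the absolute value construction of [10, 11], with a floor, applied to an approximate Schur complement.

**Lemma 4.2** *Let $\varrho=1/(8\Lambda)$ and $j\le\Lambda-1$. Suppose a state of level $j$ is obtained by successive refinements, each applied to a state whose error at that time is at most $\varrho$. Then:*

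1. *each refinement increases the error by at most $2\varrho^3$;*
2. *we have*
$$\|W\|^2\le2^{j+1},\qquad \|W^{-1}\|^2\le2\max_k(1+\|A_k\|),\qquad \|W\|_F^2\le n+\sum_{i<j}2^{i+2}r_i;$$
3. *if its error at time $k$ is at most $\varrho$ and $A_k$ is nonsingular, then $A_k$ has at least $r_j$ eigenvalues in $[-2^{1-j},2^{1-j}]$.*

**Proof:** In a refinement let $\Delta=W_1^TA_kW_1-\Omega$. Both $\|\Delta\|$ and $\|F\|$ are at most the current error. Direct multiplication gives
$$(W^+)^TA_kW^+-B^+=(I\mid-\Omega F\Sigma)^T\,\Delta\,(I\mid-\Omega F\Sigma).$$
The norm of this matrix is at most $\|\Delta\|(1+2\varrho^2)$, which proves item 1.

We have $\|\Sigma\|\le\sqrt2$ and $\|S\|\le(1+\varrho)^2$. Hence $\|Z\|\le\sqrt2(1+\varrho)$ and $\|Z^{-1}\|\le(1+\varrho)^2$. As $(1+\varrho)^{4j}\le2$, the first two bounds in item 2 follow. The refinement of level $i$ changes only $r_i$ columns, each of new squared norm at most $2^{i+2}$. This gives the third bound.

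By induction, the last $r_j$ rows of $W^{-1}$ equal $2^{-j/2}U^T$ for some $U$ with orthonormal columns. Indeed, the unit triangular factor of $Z^{-1}$ leaves these rows unchanged. The retained rows of $\Sigma^{-1}$ are $2^{-1/2}$ times rows of $V^T$.

The trailing block of $(W^TA_kW)^{-1}$ is therefore $2^{-j}U^TA_k^{-1}U$. It is also the inverse of a Schur complement of norm at most $1+\varrho+\varrho^2/(1-\varrho)\le2$. So all singular values of $U^TA_k^{-1}U$ are at least $2^{j-1}$. The same then holds for $r_j$ singular values of $A_k^{-1}$, which proves item 3. □

We use two published estimates. First, by [1], the sum of any fixed symmetric matrix and a $\mathrm{GOE}(1/n)$ matrix has at least $m$ eigenvalues in an interval $\mathcal I$ with probability at most
$$(C_1n|\mathcal I|)^m/m!, \tag{4.1}$$
where $C_1$ is absolute. Second, by Chevet's inequality and Gaussian concentration [19], a $\mathrm{GOE}(s)$ matrix $E$ independent of $W$ satisfies
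$$\|W^TEW\|=O\big(\sqrt s\,\|W\|(\|W\|_F+u\|W\|)\big) \tag{4.2}$$
with probability at least $1-\exp(-u^2)$.

**Proof of Theorem 4.1:** Put $\Gamma=c_0/(\delta^2\Lambda^5)$, with $c_0=c_0(p)$ chosen below. If $\min\{\Gamma,n/\Lambda\}<1$, read each $A_k$ in full and take $M_k=|A_k|^{-1}$, where $|A_k|=(A_k^2)^{1/2}$. This meets the stated bounds.

Otherwise let $J$ be the largest integer with $2^J\le\min\{\Gamma,n/\Lambda\}$, so that $J\le\Lambda-1$. Define the periods
$$m_j=2^{J-j}\lfloor\Gamma2^{-J}\rfloor,\qquad 0\le j\le J,$$
which satisfy $\Gamma/2\le2^jm_j\le\Gamma$. At time $k$, for $j=0,\dots,J$ in this order, rebuild level $j$ if $m_j$ divides $k$. For $j\ge1$ this is done by refining the current state of level $j-1$. Let $M_k=WW^T$, with $W$ from the current state of level $J$.

*Good events.* Apply (4.1) conditionally on $E_1,\dots,E_N$, and take a union bound. Since $n2^{-j}\ge\Lambda$, the following hold except with probability $p/2$:

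- each $A_k$ has at most $Cn2^{-j}$ eigenvalues in $[-2^{1-j},2^{1-j}]$, for all $j\le J$;
- $\|A_k^{-1}\|\le2^{C\Lambda}$, by the case $m=1$, and $\|A_k\|\le2^{C\Lambda}$, by Markov's inequality.

A state built at time $t$ is independent of $A_k-A_t$ for $k>t$. So, except with probability $p/2$, (4.2) with $u^2=C\Lambda$ holds for these differences, for every state throughout its lifetime. Assume all these events.

*Errors.* Let $\gamma=\varrho/(2\Lambda)$, and note that $2\varrho^3\le\gamma$. We show by induction on $j$ that each state of level $j$ has $r_j\le Cn2^{-j}$, and has error at most $2(j+1)\gamma\le\varrho$ throughout its lifetime.

By item 1 of Lemma 4.2, its error when built, at time $t$, is at most $(2j+1)\gamma$. Item 3 then gives the bound on $r_j$, and item 2 gives $\|W\|_F^2\le Cn\Lambda$. Also $u^2\|W\|^2\le C\Lambda2^J\le Cn$. For $t\le k<t+m_j$, (4.2) yields
$$\|W^T(A_k-A_t)W\|^2\le C\,\frac{m_j\delta^2}{n}\,2^j\,n\Lambda\le Cc_0\Lambda^{-4}.$$
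This constant $C$ does not depend on $c_0$. For small $c_0$ the right side is at most $\gamma^2$, which completes the induction.

*Spectrum.* The matrix $M_kA_k$ is similar to $W^TA_kW$, which is within $\varrho$ of $B$. Moreover,
$$r_J\le Cn2^{-J}\le C(n\delta^2\Lambda^5+\Lambda).$$
Weyl's inequality gives a).

*Cost.* Level $j$ is built at most $1+N/m_j$ times, with at most $Cn2^{-j}$ products each time. The total over all levels is at most
$$C(n+\Lambda Nn/\Gamma)\le C(n+Nn\delta^2\Lambda^6).$$

For the solves, let $\lambda_i$ run over the eigenvalues of $W^TA_kW$ in $(-1/2,1/2)$. There are at most $r_J$ of them. By item 2 of Lemma 4.2, $|\lambda_i|\ge2^{-C\Lambda}$ and $\|W\|\|W^{-1}\|\le2^{C\Lambda}$. The residual polynomial
$$(1-x^2/4)^m\prod_i(1-x/\lambda_i)$$
then shows that MINRES reaches tolerance $\varepsilon$, for the original system, within $C((r_J+1)\Lambda+\log(1/\varepsilon))$ steps. Summing over $k$ gives b). □

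**Remark 4.1** Let $A_*=0$ and $N\le\min\{n,\delta^{-2}\}$, and let $\varepsilon<c/\sqrt n$ be inverse polynomial in $n$. Theorem 4.1 solves the whole sequence with $Cn\log^6n$ products. By Theorem 2.1 a) and Remark 2.1, the first system alone needs order $n$ products when $b_0$ is Gaussian. In this range the algorithm is therefore optimal up to logarithms. The range includes $N=n$ and $\delta=n^{-1/2}$, where the total change $A_N-A_0$ is as large as $A_0$ itself.

## 5 Conclusions

For a Gaussian change of a known symmetric matrix, and small inverse polynomial tolerances, the number $K$ in (2.3) determines the matrix–vector cost of the next system up to logarithms. The same formula covers definite and indefinite matrices. The preconditioners (2.4) give both the algorithm and the proof that no algorithm does substantially better. For smoothed Gaussian random walks, absolute value updates on several time scales keep the spectrum clustered at $\pm1$, which is the behaviour sought in [10].

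The results concern products in exact arithmetic. Both algorithms may use dense linear algebra and at least order $n^2$ storage, and we have not tested them numerically. The logarithmic factors have not been optimized. We have not treated non-Gaussian drift, such as the change of the Hessian along Newton iterates. Nor do we know whether a fixed preconditioner in a standard Krylov method attains the bound of Theorem 2.1 for every $A$.
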